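# The Price of Not Knowing the Future Dynamics in Wasserstein Robust Filtering under Martingale Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

The Kalman filter can run while the system matrices are still being revealed. The robust filter of Lotidis et al. (2023), whose adversary spreads one budget of martingale-difference perturbations over $T$ steps, is computed from the whole model in advance. We show that this foresight is necessary and determine its value. We compare filters that learn the matrices of step $n$ at step $n$ with the best linear filter that knows them all, in the worst case over time-varying models of unrestricted state dimension. For observations of dimension $d\le T$, the optimal ratio of risks is $\Theta(\ln T+\ln^2 d)$. For fixed $d$ it is $(\frac12+o(1))\ln T$. The lower bounds hold for nonlinear and randomized filters, with Gaussian nominal noise and a known radius. An explicit linear filter attains the upper bounds.

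## 1 INTRODUCTION

In navigation, tracking and sensor networks, the matrices of a state-space model often become available only as the system runs. The Kalman filter loses nothing from this, because its gain at time $n$ does not depend on later matrices. We ask how much a distributionally robust filter must lose.

Wasserstein robust filters come in two kinds. Stagewise filters give the adversary a fresh budget at each step (Shafieezadeh-Abadeh et al., 2018; Jang et al., 2025). Full-horizon filters let the adversary decide when to spend a single budget. Lotidis et al. (2023) introduced a full-horizon model in which the perturbations are martingale differences. They computed the best linear filter and observed that nonlinear filters do no better when the nominal noise is Gaussian. Kargin et al. (2024) and Acciaio et al. (2026) obtain semidefinite programs for ordinary and adapted Wasserstein balls. All these finite-horizon designs take the entire model as input. We know of no earlier bound, upper or lower, on the cost of withholding its future part.

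Our starting point is that martingale constraints turn filtering into load balancing. Every use of an observation loads it, and the adversary attacks the observation with the largest load. Logarithmic ratios are classical in online load balancing. We borrow nested sets and tournaments from Azar et al. (1995), and exponential prices from Aspnes et al. (1997). Online matrix factorization (Nikolov et al., 2026) is also related, although there the algorithm chooses both factors, while here the observations are imposed.

These results do not settle the filtering problem. A filter cannot be forbidden to use an old observation, its loads are matrices that depend quadratically on its gains, and a nonlinear filter may detect the attacked observations and discard them.

We prove the following.

1. In the worst case over Gaussian models of unrestricted state dimension, every filter without foresight loses a factor $(\frac12-o(1))\ln T$, even with scalar observations. With $d$-dimensional observations it also loses $\Omega(\ln^2\min\{d,T\})$.
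2. For each $\epsilon>0$, a linear filter without foresight loses at most $(\frac12+\epsilon)\ln T+C_\epsilon\ln^2(2d)$. This holds for all independent, centered nominal noises with finite nonsingular covariances.
3. For linear filters, state dimension $O(\ln^2T)$ already forces a loss of order $\ln T$.

**Paper Organization.** Section 2 defines the model and the ratio. Section 3 gives the matching bounds, and Section 4 treats small state dimension. The longer proofs are in Appendix A.

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\preceq$ for the semidefinite order, and $A_+$ for the positive part of a symmetric matrix. When $H$ is a power of two, $\{\pm1\}^H$ contains $H$ orthogonal vectors, which we call *characters*.

## 2 PRELIMINARIES

### 2.1 Linear Dynamics and Martingale Adversaries

We use the setting of Lotidis et al. (2023). A *model* is a system
$$X_n=D_nX_{n-1}+\eta_n,\qquad Y_n=B_nX_n+\varepsilon_n,\qquad n=1,\dots,T,$$
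with $X_0=0$, $X_n\in\mathbb R^m$ and $Y_n\in\mathbb R^d$, together with a radius $\delta>0$. The noises are independent and centered, with finite positive definite covariances.

An *adversary* couples the noises with perturbations $\Delta_n\in\mathbb R^d$ such that

(i) $\sum_n\mathbb E\|\Delta_n\|^2\le\delta$;

(ii) $(\eta_n,\varepsilon_n,\Delta_n)$ is a martingale difference sequence in its own filtration.

The filter sees $\tilde Y_n=Y_n+\Delta_n$. Its *risk* is the supremum of $\sum_n\mathbb E\|X_n-\hat X_n\|^2$ over all adversaries. Let $V(\phi)$ be the risk of the linear filter $\hat X_n=\sum_{i\le n}\phi_{n,i}\tilde Y_i$, and let $\mathrm{OPT}=\inf_\phi V(\phi)$.

### 2.2 Online Filters

**Definition 1** (Online filter). A filter is *online* if $\hat X_n$ is a measurable function of $T$, $\delta$, the matrices and noise laws of steps $1,\dots,n$, the observations $\tilde Y_1,\dots,\tilde Y_n$, and an independent random seed. The optimal competitive ratio is
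$$\mathrm{CR}(T,d)=\inf_{\text{online filters}}\ \sup_{\text{models}}\ \frac{\text{risk}}{\mathrm{OPT}},$$
where the models have horizon $T$, observation dimension $d$, and any state dimension.

The model is fixed in advance and does not react to the filter. Taking all $B_n=0$ shows that $\mathrm{CR}(T,d)\ge1$.

## 3 ONLINE FILTERING WITH MARTINGALE CONSTRAINTS

### 3.1 Impact of the Shared Budget

For a linear filter, define the nominal error, the load of observation $i$, and the largest load:
$$N(\phi)=\sum_n\mathbb E\Big\|X_n-\sum_{i\le n}\phi_{n,i}Y_i\Big\|^2,\qquad c_i(\phi)=\delta\sum_{n\ge i}\phi_{n,i}^\top\phi_{n,i},\qquad L(\phi)=\max_i\|c_i(\phi)\|.$$

**Lemma 1.** *Every linear filter satisfies $N+L\le V\le(\sqrt N+\sqrt L)^2$.*

*Proof.* Martingale differences are uncorrelated, so
$$\sum_n\mathbb E\Big\|\sum_{i\le n}\phi_{n,i}\Delta_i\Big\|^2=\delta^{-1}\sum_i\mathbb E[\Delta_i^\top c_i\Delta_i]\le L.$$
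Minkowski's inequality gives the upper bound. For the lower bound, perturb only the most loaded observation, by $\sqrt\delta$ times a top unit eigenvector of its load, with an independent fair sign. ■

**Remark 1.** Suppose that $d=1$ and each step has its own budget $\delta_i$. The same proof places the risk between $Q$ and $2Q$, where $Q=N+\sum_{i\le n}\delta_i\|\phi_{n,i}\|^2$. The Kalman filter with observation variances increased by $\delta_i$ minimizes $Q$, so it has ratio at most $2$. For scalar observations, the growth in $T$ proved below is therefore due to the shared budget. ♦

### 3.2 Finding an Adversary for Nonlinear Filters

The next definition describes a signal in a subspace $W$, observed in $M$ blocks. Targets $f_1,f_2,\dots$ are requested one at a time. Foresight lets a filter replace them by equivalent weights $\psi_j$ of small load, while $\xi$ marks the direction of attack.

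**Definition 2** (Pattern). An *$(M,d,J)$-pattern* consists of a fixed subspace $W\subseteq(\mathbb R^d)^M$ and random vectors $f_1,\dots,f_J,\psi_1,\dots,\psi_J,\xi\in(\mathbb R^d)^M$ on a finite probability space. With $\mathcal G_j=\sigma(f_1,\dots,f_j)$, we require:

(P1) $\xi$ is a unit vector supported on one block, and $\langle f_j,\xi\rangle^2=a_j$ for constants $a_j\le1$.

(P2) $v_j:=\mathbb E[\langle f_j,\xi\rangle\xi\mid\mathcal G_j]$ lies in $W$, and $\langle f_k,v_j\rangle=0$ for $k\ne j$.

(P3) $\psi_j-f_j\perp W$, and $\sum_j\psi_{j,i}\psi_{j,i}^\top\preceq I_d$ for every block $i$.

Its *value* is $a=\sum_ja_j$.

**Proposition 1.** *Suppose that an $(M,d,J)$-pattern of value $a$ exists. If $0<\gamma\le\frac12$ and $T\ge320M(J/\gamma)^5$, then*
$$\mathrm{CR}(T,d)\ge(1-\gamma)^2a-1.$$
*The bound holds for models with i.i.d. Gaussian noises, even if all the $B_n$ are announced in advance.*

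*Sketch of Proof.* We run many independent copies of the pattern and request the sum of their targets. Each copy is attacked by rare, slightly skewed spikes. By (P2), the drift that centers the spikes lies in $W$, so it looks like signal. A filter that locates every spike must still estimate this drift, and a Fisher information bound shows that doing so costs about $\delta a_j$ for target $j$. The skew is the least favorable tilt from semiparametric efficiency theory (Chamberlain, 1987). Appendix A.1 gives the full proof. ■

### 3.3 Finding Hard Models

**Theorem 1.** *There is an absolute constant $c>0$ such that*

*(a) $\mathrm{CR}(T,d)\ge(\frac12-o(1))\ln T$ as $T\to\infty$, uniformly in $d\ge1$;*

*(b) $\mathrm{CR}(T,d)\ge c\ln^2\min\{d,T\}$.*

*Both bounds hold for models with i.i.d. Gaussian noises, even if all the $B_n$ are announced in advance.*

The weights in (a) come from the usual proof of Hardy's inequality for harmonic means. Part (b) adapts the triangular truncation example behind the dimension dependence of the matrix Carleson embedding (Nazarov et al., 2002).

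*Proof.* Padding with zeros turns a pattern into one for any larger $d$.

(a) Take $d=1$ and a complete $b$-ary tree of depth $k$. A *branch set* consists of the leaves below a nonempty proper subset of the children of one node. Its *label* is the depth of that node together with the subset of $\{1,\dots,b\}$. Distinct branch sets with the same label are disjoint.

Choose a power of two $H\in[k2^b,k2^{b+1})$ and give each label its own character. Write $\chi_S$ for the character of the branch set $S$, and put
$$M=b^kH,\qquad W=\operatorname{span}\{\mathbf 1_S\otimes\chi_S\}.$$

Starting at the root, delete children one at a time, uniformly at random, until one remains. Move to that child and repeat. Let $S_0$ be the set of all leaves, and let $S_j$ be the set surviving $j$ deletions, for $j\le J=k(b-1)$. The sets $S_1,\dots,S_J$ have distinct labels. Given $S_1,\dots,S_j$, the last surviving leaf is uniform on $S_j$. With $n_j=|S_j|$, set
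$$a_j=\tfrac14\big(1-n_j^2/n_{j-1}^2\big),\qquad f_j=\sqrt{a_j}\,\mathbf 1_{S_j}\otimes\chi_{S_j}.$$
Let $\xi$ be the coordinate vector indexed by the last leaf and an independent uniform element of $\{1,\dots,H\}$. Then (P1) holds. Also $v_j=f_j/(n_jH)$, which gives (P2).

Number the leaves so that $S_j=\{1,\dots,n_j\}$ for all $j$, and define
$$\psi_j=\sqrt{a_j}\,\Big(\frac{2r-1}{n_j}\mathbf 1_{\{r\le n_j\}}\Big)_r\otimes\chi_{S_j}.$$
Since $\sum_{r\le n}(2r-1)/n=n$, the difference $\psi_j-f_j$ is orthogonal to $\mathbf 1_{S_j}\otimes\chi_{S_j}$. Every other generator of $W$ has a different character or a disjoint support. The load of a coordinate at leaf $r$ is at most
$$\sum_{j\ge1:\,n_j\ge r}\frac{4r^2a_j}{n_j^2}=r^2\sum_{j\ge1:\,n_j\ge r}\Big(\frac1{n_j^2}-\frac1{n_{j-1}^2}\Big)\le1.$$
This proves (P3). The value is
$$a=\frac k4\sum_{i=2}^b\Big(\frac2i-\frac1{i^2}\Big)\ge\frac k2(\ln b-1).$$
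For fixed $b$ and $\gamma$, Proposition 1 allows $k=(1-o(1))\ln T/\ln b$. Hence
$$\liminf_{T\to\infty}\ \inf_d\frac{\mathrm{CR}(T,d)}{\ln T}\ge\frac{(1-\gamma)^2}2\Big(1-\frac1{\ln b}\Big).$$
Now let $b\to\infty$ and $\gamma\to0$.

(b) Let $3\le p\le d$. Choose a power of two $M\in[p,2p)$, characters $\chi_1,\dots,\chi_p\in\{\pm1\}^M$, and independent fair signs $\zeta_1,\dots,\zeta_p$. In $\mathbb R^M\otimes\mathbb R^p$, put $W=\operatorname{span}\{\chi_j\otimes e_s:s<j\}$ and
$$f_j=\chi_j\otimes\sum_{s<j}\frac{\zeta_se_s}{\pi(j-s)},\qquad\psi_j=\chi_j\otimes\sum_{s\ne j}\frac{\zeta_se_s}{\pi(j-s)},\qquad\xi=e_U\otimes\frac{\zeta}{\sqrt p},$$
where $U$ is an independent uniform block.

Property (P1) holds with $a_j=(\sum_{i<j}1/i)^2/(\pi^2p)$. The vector $v_j$ is a multiple of $\chi_j\otimes\sum_{s<j}\zeta_se_s$, which gives (P2). The difference $\psi_j-f_j$ lies in $\chi_j\otimes\operatorname{span}\{e_s:s>j\}$, so it is orthogonal to $W$. Hilbert's inequality (Hardy et al., 1952) says that the matrix with zero diagonal and off-diagonal entries $1/(j-s)$ has norm at most $\pi$. This gives (P3).

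By Cauchy–Schwarz,
$$a\ge\pi^{-2}\Big(\frac1p\sum_{j\le p}\ln j\Big)^2\ge\pi^{-2}(\ln p-1)^2.$$
Apply Proposition 1 with $J=p$, $\gamma=\frac12$ and $p=\min\{d,\lfloor(T/20480)^{1/6}\rfloor\}$. This proves (b) when $\min\{d,T\}$ exceeds an absolute constant. The bound $\mathrm{CR}\ge1$ covers the other cases. ■

**Remark 2.** Theorem 1 applies in particular to stagewise robust filters, however their radii are tuned from past observations and matrices. ♦

### 3.4 Finding an Optimal Online Filter

We charge the filter a matrix price for each observation it uses. The natural price is an exponential of the load, but the matrix exponential is not monotone in the semidefinite order. We therefore recompute it only occasionally. In between, we raise the price along saturated directions, using a version of the projections of Cuculescu (1971).

Fix $\gamma\in(0,\frac1{25}]$. For a scale $\Lambda>0$, put
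$$\tau_j=\frac\gamma de^{\gamma j}\ \ (j\ge0),\qquad\ell=\#\{j:\tau_j\le2\},\qquad h=\frac\Lambda\gamma,\qquad w=\frac{2\ell h}{\gamma^2}.$$
Suppose that one observation is used with a piecewise constant $m\times d$ gain $F_t$, where $t$ is an auxiliary continuous time. Its running load and its *clock* are
$$\Gamma_t=\int_0^tF^\top F,\qquad s_t=\int_0^t\operatorname{tr}(FZF^\top).$$

The price $Z_t$ is built in *epochs*. At the start of an epoch, set $\rho=e^{\Gamma/w}/\operatorname{tr}e^{\Gamma/w}$. Let $E_j$ be the spectral projection of $\rho$ on $[0,\tau_j]$, and set $A_j=0$. During the epoch,
$$\begin{gathered}P_0=I,\qquad P_{j+1}=I-E_j+\operatorname{proj}\ker(hI-A_j),\qquad Q_j=P_j-P_{j+1},\\ \dot A_j=Q_jF^\top FQ_j,\qquad Z=\sum_j\tau_jQ_j.\end{gathered}\tag{1}$$
Thus a direction moves up one price level once it has absorbed load $h$ at its current level. A new epoch starts when the clock has advanced by $h$ in the current one, or when $\Lambda$ is increased.

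**Lemma 2.** *Rule (1) is well defined, and $Z$ changes at most $d\ell$ times per epoch. If $\Lambda$ never decreases, then*

*(a) $\|\Gamma_t\|\le e^{2\gamma}s_t+w\ln d$;*

*(b) for any two consecutive epochs with the same $\Lambda$, there is a matrix $\bar Z$ with $\operatorname{tr}\bar Z\le e^{9\gamma}$ and $Z_t\preceq\bar Z$ throughout both.*

The proof is in Appendix A.2. In the algorithm, the observations are rescaled so that $\delta=1$. Observation $i$ has its own load $\Gamma_i$, clock $s_i$ and price $Z_i$. A further clock $s_0$ records the nominal error.

> **Algorithm 1: Priced Least-Squares Filter**
>
> **Initialize:** all loads and clocks are zero, $\beta=2e^{-15\gamma}$, $p_0=\frac12$, and $p_i=\frac1{2T}$ for $1\le i\le T$.
>
> **for** $n=1,\dots,T$ **do**
>
> 1. Compute $\Lambda_n^*=\min_\phi(N+L)$ for the model truncated at step $n$. Let $\Lambda$ be the least integer power of $e^\gamma$ with $\Lambda\ge\Lambda_n^*$.
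> 2. For $t\in[n-1,n)$, put $\mu_i=p_i\exp(\gamma\lfloor\beta s_i/(\gamma\Lambda)\rfloor)$, and let $(F_1,\dots,F_n)$ minimize
> $$\mu_0\,\mathbb E\Big\|X_n-\sum_{i\le n}F_iY_i\Big\|^2+\sum_{i=1}^n\mu_i\operatorname{tr}(F_iZ_iF_i^\top).\tag{2}$$
> Run (1) for each $i\le n$, and let $\dot s_0=\mathbb E\|X_n-\sum_iF_iY_i\|^2$.
> 3. Output $\hat X_n=\sum_{i\le n}\phi_{n,i}\tilde Y_i$, where $\phi_{n,i}=\int_{n-1}^nF_i\,dt$.
>
> **end for**

The minimizer of (2) is the Kalman estimate for observation covariances increased by $(\mu_i/\mu_0)Z_i$. The filter therefore lowers its trust in an old observation as it keeps using it.

**Theorem 2.** *For every $\epsilon>0$ there are $\gamma$ and $C_\epsilon$, depending only on $\epsilon$, such that on every model Algorithm 1 makes finitely many updates and satisfies*
$$V(\phi)\le\Big(\big(\tfrac12+\epsilon\big)\ln T+C_\epsilon\ln^2(2d)\Big)\mathrm{OPT}.$$

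*Sketch of Proof.* We track the potential $\sum_ip_ie^{\beta s_i/\Lambda}$. The normal equations of (2) equate the filter's cost with an inner product between its gains and the offline gains. Cauchy–Schwarz then bounds the potential for $\beta$ almost as large as $2$, which produces the constant $\frac12$. Lemma 2(a) converts clocks into loads. Appendix A.3 gives the full proof. ■

Theorems 1 and 2 together give the main result.

**Corollary 1.** *For $T\ge2$ and $1\le d\le T$,*
$$\mathrm{CR}(T,d)=\Theta(\ln T+\ln^2d).$$
*If $T\to\infty$ and $\ln d=o(\sqrt{\ln T})$, then $\mathrm{CR}(T,d)=(\frac12+o(1))\ln T$.*

## 4 PERFORMANCE IN SMALL STATE DIMENSION

The models behind Theorem 1 have large states. For linear filters, a much smaller state suffices. Here both $D_n$ and $B_n$ are revealed online.

**Proposition 2.** *On models with $d=1$, i.i.d. Gaussian noises and state dimension $O(\ln^2T)$, every linear online filter has worst-case ratio at least $(\frac14-o(1))\log_2T$.*

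*Sketch of Proof.* Groups of observations play a random knockout tournament. Each match requests a target that either group can supply. With foresight the filter always charges the loser, and without it the champion is charged in every round. Playing the matches depth first keeps the state small. Appendix A.4 gives the full proof. ■

## 5 CONCLUDING REMARKS

Under a shared martingale budget, no filter that learns the model as it runs stays within a constant factor of the offline optimum. For fixed observation dimension the best worst-case factor is asymptotic to $\frac12\ln T$, and nonlinearity does not improve it.

Our hard models have small nominal noise, large matrix entries and a state dimension that grows with $T$. We have not determined the ratio for a fixed state dimension, the best constant in front of $\ln^2d$, or the ratio without martingale constraints.

## A MISSING PROOFS

### A.1 Proof of Proposition 1

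Put
$$r=\frac\gamma{2J},\qquad q=\frac{\gamma r^2}2,\qquad K=\lceil32\pi^2(J/\gamma)^5\rceil,\qquad\delta=Kq.$$
Then $\delta\ge J\pi^2/r^2$ and $T\ge1+KM+J$. Draw $K$ independent copies of the pattern, marked by a superscript $l$.

**The model.** Fix a large $\kappa$ and a small $\sigma$. The state is $(\Theta_n,R_n)\in W^K\times\mathbb R$, and all noises are $\mathcal N(0,\sigma^4I)$. Let $x=\kappa\sigma^{-2}\Theta_1$, which is $\mathcal N(0,\kappa^2I)$ on $W^K$. The matrix $D_2$ multiplies $\Theta$ by $\kappa/\sigma$, and later matrices preserve $\Theta$. For $n\ge2$, therefore, $\sigma^{-1}\Theta_n$ equals $x$ plus later noises of size $O(\sigma)$ in $L^2$.

At steps $2,\dots,KM+1$, the matrices $B_n$ read the $KM$ blocks of $\sigma^{-1}\Theta_n$, one per step. At all other steps $B_n=0$. At step $n=KM+1+j$, for $1\le j\le J$, the matrix $D_n$ sets
$$R_n=\sigma^{-1}\sum_l\langle f_j^l,\Theta_{n-1}^l\rangle+\text{noise}.$$
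At all other steps $R_n$ is pure noise. When target $j$ is requested, the model has revealed at most $\mathcal G_j^1,\dots,\mathcal G_j^K$.

**The offline filter.** Let $\tilde Y^l$ collect the observations of copy $l$. Estimate target $j$ by $\sum_l\langle\psi_j^l,\tilde Y^l\rangle$ and everything else by zero. By (P3), $L\le\delta$ and, for fixed $\kappa$, $N=O(\sigma^2)$. Lemma 1 gives
$$\mathrm{OPT}\le\delta+O(\sigma)\tag{A.1}$$
for each of the finitely many outcomes of the patterns.

**The adversary.** In one copy, let $\nu_*$ be uniform on $\{\xi,-\xi\}$, and let $\nu_j=\mathbb E[\nu_*\mid\mathcal G_j]$. These are symmetric laws on a finite set of unit vectors, each supported on one block. On the support of $\nu_j$ we have $\langle f_j,z\rangle^2=a_j$. For $\alpha\in[-r,r]^J$, define
$$\lambda(z)=q\Big[(1-\gamma)\nu_*(z)+\sum_j\nu_j(z)\big(2r+\alpha_j\langle f_j,z\rangle\big)\Big].$$
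Every term is nonnegative, and
$$\lambda\ge qr\nu_j,\qquad\sum_z\lambda(z)=q,\qquad\sum_z\lambda(z)z=q\sum_j\alpha_jv_j.\tag{A.2}$$

Independently in each copy, draw independent Poisson counts $\Pi(z)$ with means $\lambda(z)$, and perturb the observations by $\sum_z(\Pi(z)-\lambda(z))z$. For fixed patterns and fixed $\alpha$, the perturbations at different steps are centered, mutually independent, and independent of the nominal noises. Their total energy is $Kq=\delta$. This is an admissible adversary.

Give the $\alpha_j$ independent priors with density $r^{-1}\cos^2(\pi\alpha_j/(2r))$, whose Fisher information is $\pi^2/r^2$. It suffices to bound the loss averaged over $\alpha$ and the patterns.

**Reduction to estimating $\alpha_j$.** Fix $j$. Give the filter $\mathcal G_j^1,\dots,\mathcal G_j^K$, all nominal noises except $\Theta_1$, all counts, all $\alpha_k$ with $k\ne j$, and the vectors
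$$y^l=x^l-q\sum_k\alpha_kv_k^l.$$
By (A.2), these determine its observations. By (P1) and (P2), target $j$ equals a known quantity plus $\delta a_j\alpha_j$.

Given the patterns, $\alpha$ and the counts, $y$ is Gaussian on $W^K$ with covariance $\kappa^2I$. Its mean lies in a bounded subset of $W^K$ that does not depend on $\kappa$ or $\sigma$. The pointwise infimum of these densities has mass $1-o(1)$ as $\kappa\to\infty$. Replace the conditional density by this infimum in the expected loss. This shows that knowing $y$ lowers the Bayes risk for $\delta a_j\alpha_j$ by at most a factor $1-o(1)$. The revealed nominal noises and the seed are independent of everything else, so they can be discarded.

**Fisher information.** Given $\alpha$, the remaining data are $K$ i.i.d. copies of $(f_1,\dots,f_j,\Pi)$. Whenever the total count $n$ of a copy is at least two, also reveal its whole pattern. We bound the Fisher information of one copy about $\alpha_j$ in three cases.

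- If $n=0$, the probability of the observed value does not depend on $\alpha$. The contribution is zero.
- Given $\mathcal G_j$, a single spike at $z$ has probability $e^{-q}\mathbb E[\lambda(z)\mid\mathcal G_j]\ge e^{-q}q(1-\gamma)\nu_j(z)$. Its derivative is $e^{-q}q\nu_j(z)\langle f_j,z\rangle$. The total contribution is at most $qa_j/(1-\gamma)$.
- If $n\ge2$, the score is $\sum_z\Pi(z)\,\partial_{\alpha_j}\ln\lambda(z)$. By (A.2), its absolute value is at most $n\sqrt{a_j}/r$. Since $\mathbb E[n^2\mathbf 1_{\{n\ge2\}}]\le2\mathbb E[n(n-1)]=2q^2$, the contribution is at most $\gamma qa_j$.

The $K$ copies thus carry information at most $\delta a_j/(1-\gamma)^2$.

We apply the van Trees inequality (Gill and Levit, 1995). For a smooth likelihood with information at most $\mathcal I$, and a smooth prior with information $\mathcal I_0$ that vanishes at the ends of its interval, every estimator has mean squared error at least $1/(\mathcal I+\mathcal I_0)$. The Bayes risk for $\delta a_j\alpha_j$ is therefore at least
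$$\frac{(\delta a_j)^2}{\delta a_j(1-\gamma)^{-2}+\pi^2/r^2}\ge(1-\gamma)^2\delta a_j-\frac{\pi^2}{r^2}.$$
The sum over $j$ is at least $\delta((1-\gamma)^2a-1)$. Hence, for some outcome of the patterns, the filter's risk is at least $1-o(1)$ times this amount. Divide by (A.1), let $\sigma\to0$, and then let $\kappa\to\infty$. ■

### A.2 Proof of Lemma 2

Consider an epoch that starts at $t_0$. Write $\Gamma'=\Gamma_t-\Gamma_{t_0}$ and $s'=s_t-s_{t_0}\le h$.

**The rule is well defined.** We maintain three properties:

- The $P_j$ are projections that decrease in $j$ and increase in time.
- $0\preceq A_j\preceq hE_j$.
- $\operatorname{range}A_j\subseteq\operatorname{range}P_j$.

They hold at $t_0$. Since $Q_j\preceq E_j$ and $Q_j\preceq P_j$, the evolution keeps the range of $A_j$ inside those of $E_j$ and $P_j$. The projection $Q_j$ annihilates $\ker(hI-A_j)$, so vectors in this kernel stay in it. All projections are therefore constant until another eigenvalue of some $A_j$ reaches $h$. The new eigenvectors lie in the ranges of $E_j$ and $P_j$, so adding them to $P_{j+1}$ preserves the three properties.

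Initially $\rho\preceq Z\preceq e^\gamma\rho+\tau_0I$. The formula
$$Z=\tau_0I+\sum_j(\tau_{j+1}-\tau_j)P_{j+1}$$
shows that $Z$ increases during the epoch. The rank gained by $P_{j+1}$ is at most $\operatorname{tr}A_j/h$, and $\sum_j\tau_j\operatorname{tr}A_j=s'$. Hence
$$\operatorname{tr}Z_t\le e^\gamma+\gamma+(e^\gamma-1)s'/h\le1+4\gamma.\tag{A.3}$$
It follows that $P_j=0$ for $j\ge\ell$. Each change raises the rank of some $P_j$, so there are at most $d\ell$ changes.

**Part (a).** Put $g(\Gamma)=w\ln(d^{-1}\operatorname{tr}e^{\Gamma/w})$ and $G=\ln\rho$. For $u\in\mathbb R$, let $k$ be the number of $j\ge0$ with $\tau_{j+1}\le e^u$. In the decomposition $I=\sum_{j<k}Q_j+P_k$, at most $\ell$ of the $Q_j$ are nonzero. For every vector $v$,
$$\|Fv\|^2\le\frac{2\ell}\gamma\sum_{j<k}\|FQ_jv\|^2+(1+\gamma)\|FP_kv\|^2.$$
Integrating from $t_0$ to $t$ gives
$$\Gamma'\preceq\frac{2\ell h}\gamma\sum_{j<k}E_j+(1+\gamma)R_u,$$
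where $R_u=\int P_kF^\top FP_k\succeq0$ and $\operatorname{tr}R_u=\sum_{j\ge k}\operatorname{tr}A_j$.

An eigenvector of $G$ with eigenvalue $\lambda$ lies in the range of $E_j$ exactly when $\lambda\le\ln\tau_j$. For such $j<k$, the intervals $[\ln\tau_j,\ln\tau_{j+1})$ are disjoint, have length $\gamma$, and lie in $[\lambda,u)$. Thus $\sum_{j<k}E_j\preceq\gamma^{-1}(uI-G)_+$. By the choice of $w$,
$$G+\Gamma'/w-uI\preceq(G-uI)_++(1+\gamma)R_u/w.$$
The right side is positive semidefinite, so
$$\operatorname{tr}(G+\Gamma'/w-uI)_+\le\operatorname{tr}(G-uI)_++\frac{1+\gamma}w\sum_{j:\,\tau_{j+1}>e^u}\operatorname{tr}A_j.$$
Multiply by $e^u$ and integrate, using $\int(\lambda-u)_+e^u\,du=e^\lambda$:
$$\operatorname{tr}e^{G+\Gamma'/w}\le1+\frac{1+\gamma}w\sum_j\tau_{j+1}\operatorname{tr}A_j\le1+\frac{e^{2\gamma}s'}w.$$
The left side equals $\exp((g(\Gamma_t)-g(\Gamma_{t_0}))/w)$. Therefore
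$$g(\Gamma_t)-g(\Gamma_{t_0})\le e^{2\gamma}s'.\tag{A.4}$$
We have $g(0)=0$, and increasing $w$ cannot increase $g$, by the power mean inequality. Summing (A.4) over epochs gives $g(\Gamma_t)\le e^{2\gamma}s_t$. Part (a) follows from $\|\Gamma_t\|\le g(\Gamma_t)+w\ln d$.

**Part (b).** Let the epoch end at $t$, and let $\rho'$ be the matrix that replaces $\rho$ in the next epoch. By (A.4),
$$\operatorname{tr}\rho(\ln\rho-\ln\rho')=\frac{g(\Gamma_t)-g(\Gamma_{t_0})-\operatorname{tr}\rho\Gamma'}w\le\frac{e^{2\gamma}h}w\le\gamma^2.$$
The quantum Pinsker inequality (Hiai et al., 1981) bounds the left side below by $\frac12(\operatorname{tr}|\rho-\rho'|)^2$. Both matrices have trace one, so $\operatorname{tr}(\rho'-\rho)_+\le\gamma$.

Let $Z\succeq\rho$ and $Z'\succeq\rho'$ be the last prices of the two epochs. Then
$$\bar Z=Z+(Z'-\rho')+(\rho'-\rho)_+$$
dominates both, and (A.3) gives $\operatorname{tr}\bar Z\le1+9\gamma$. ■

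### A.3 Proof of Theorem 2

The covariance of $(X,Y)$ is nonsingular, so $\Lambda_n^*$ is attained and positive. Truncating a filter shows that $\Lambda_n^*$ is nondecreasing in $n$. By Lemma 1, $\Lambda\le e^\gamma\mathrm{OPT}$ at all times. Call a maximal run of steps with the same $\Lambda$ a *phase*, and define
$$\Phi=\sum_{i=0}^Tp_ie^{\beta s_i/\Lambda}.$$
The estimates below hold at every time reached after finitely many updates.

**Within a phase.** Let the phase start at $t_0$, and let $t_1$ be a later time in it. Let $\psi$ attain $\Lambda^*$ at the last step of the phase, so that $N(\psi)\le\Lambda$ and $c_i(\psi)\preceq\Lambda I$. For $t\in[n-1,n)$, put
$$r_0=\mathbb E\Big\|X_n-\sum_i\psi_{n,i}Y_i\Big\|^2,\qquad r_i=\operatorname{tr}(\psi_{n,i}Z_i\psi_{n,i}^\top),$$
with $r_i=0$ for $i>n$. The derivative of (2) at its minimizer in the direction $\psi_n-F$ is zero. Hence
$$\begin{aligned}\sum_{i\ge0}\mu_i\dot s_i&=\mu_0\,\mathbb E\Big\langle X_n-\sum_iF_iY_i,\ X_n-\sum_i\psi_{n,i}Y_i\Big\rangle+\sum_{i=1}^n\mu_i\operatorname{tr}(F_iZ_i\psi_{n,i}^\top)\\&\le\sum_{i\ge0}\mu_i\sqrt{\dot s_ir_i}.\end{aligned}\tag{A.5}$$
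Since $\mu_i\ge e^{-\gamma}p_ie^{\beta s_i/\Lambda}$, the integral of the left side over $[t_0,t_1]$ is at least
$$e^{-\gamma}\frac\Lambda\beta\big(\Phi(t_1)-\Phi(t_0)\big).$$

For the right side, fix $i$ and put $S=s_i(t_1)$. For $k\ge0$, let $I_k$ be the set of times in $[t_0,t_1]$ at which $s_i\in(S-(k+1)h,\,S-kh]$. If $i\ge1$, this set meets at most two consecutive epochs, so Lemma 2(b) gives
$$\int_{I_k}r_i\le\operatorname{tr}(\bar Zc_i(\psi))\le e^{9\gamma}\Lambda.$$
For $i=0$ the same bound follows from $N(\psi)\le\Lambda$. Since $\mu_i\le p_ie^{\beta s_i/\Lambda}$, we also have
$$\int_{I_k}\mu_i^2\dot s_i\le\frac\Lambda{2\beta}\,p_i^2e^{2\beta S/\Lambda}e^{-2k\beta/\gamma}.$$
Our parameters satisfy $\beta\ge1$ and $\sum_ke^{-k\beta/\gamma}\le e^\gamma$. Cauchy–Schwarz on each $I_k$ therefore yields
$$\int_{t_0}^{t_1}\mu_i\sqrt{\dot s_ir_i}\le\frac{e^{11\gamma/2}\Lambda}{\sqrt{2\beta}}\,p_ie^{\beta S/\Lambda}.$$
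Sum over $i$ and use (A.5):
$$\Phi(t_1)-\Phi(t_0)\le e^{13\gamma/2}\sqrt{\beta/2}\;\Phi(t_1)=e^{-\gamma}\Phi(t_1).$$
As $1-e^{-\gamma}\ge\gamma/2$, the quantity $\ln\Phi$ grows by at most $\ln(2/\gamma)$ in a phase.

**Between phases.** The scale $\Lambda$ grows by a factor of at least $e^\gamma$. The $p_i$ sum to one, so by Jensen's inequality the new value of $\ln\Phi$ is at most $e^{-\gamma}$ times the old one. Initially $\Phi=1$. By induction, $\ln\Phi\le C_0:=(2/\gamma)\ln(2/\gamma)$ at all times. Consequently
$$s_0\le\Lambda(C_0+1),\qquad s_i\le\frac\Lambda\beta\big(C_0+\ln(2T)\big).\tag{A.6}$$

**Termination.** The gains change only when a step begins or when some $\mu_i$ or $Z_i$ changes. In each of the at most $T$ phases, (A.6) bounds the number of epochs and the number of changes of each $\mu_i$. Lemma 2 bounds the number of changes within an epoch. So the algorithm reaches $t=T$ after finitely many updates.

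**The risk.** By Jensen's inequality, $N(\phi)\le s_0$ and $c_i(\phi)\preceq\Gamma_i$ at time $T$. Also $w=O_\gamma(\Lambda\ln(2d))$. Lemma 2(a) and (A.6) give
$$N(\phi)=O_\gamma(\mathrm{OPT}),\qquad L(\phi)\le\Big(\tfrac12e^{18\gamma}\ln T+O_\gamma(\ln^2(2d))\Big)\mathrm{OPT}.$$
By Lemma 1, $V\le(1+\gamma)L+(1+1/\gamma)N$. It remains to choose $\gamma$ with $e^{19\gamma}\le1+2\epsilon$. ■

### A.4 Proof of Proposition 2

**The model.** Take a knockout tournament with $2^k$ players, in which independent fair coins decide the matches. Play the matches depth first, and let each player enter just before its first match. At most $k+1$ players are active at any time. Choose a power of two $H\in[k,2k)$ and characters $\chi_1,\dots,\chi_k$. The state has $k+1$ slots of $H$ coordinates and one target coordinate. Let $\delta=1$, and let all noises be $\mathcal N(0,\sigma^4I)$.

When player $i$ enters, the dynamics erase a free slot, leaving fresh noise in it. At the next step they multiply that slot by $\kappa/\sigma$. The slot then holds $\sigma x_i+O(\sigma^2)$ until it is next erased, where the $x_i\sim\mathcal N(0,\kappa^2I_H)$ are independent. The next $H$ steps observe the coordinates of $x_i$, up to $O(\sigma)$.

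A match of round $j$ between $i$ and $i'$ takes two steps. The first observes
$$\sigma^{-1/2}\big(\langle\chi_j,x_i-x_{i'}\rangle+O(\sigma)\big).$$
The second sets the target to $\langle\chi_j,x_i\rangle+O(\sigma)$. At all other steps the target is pure noise, and $B_n=0$ unless specified. All the remainders are independent of the vectors $x_i$. The construction takes at most $2^k(H+4)$ steps, so we may take $k=(1-o(1))\log_2T$.

**The offline filter.** Estimate each target by applying $\chi_j$ to the observations of the loser. If $i'$ loses, add $\sigma^{1/2}$ times the match observation. Estimate everything else by zero. Each player loses at most once, so $L\le1$ and $N=O(\sigma^2)$. Thus $\mathrm{OPT}\le1+O(\sigma)$ for fixed $\kappa$.

**An online linear filter.** The adversary adds independent centered noise of variance $1/H$ to each observation of the champion. Consider a match of round $j$, and condition on the earlier matches and the filter's seed. This fixes the weights $u,u'\in\mathbb R^H$ that the estimate of its target places on the observations of $i$ and $i'$. Each of the two players becomes champion with conditional probability $p=2^{j-k-1}$. Put $z=\langle u+u',\chi_j\rangle/H$.

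The variable $y=\langle\chi_j,x_i+x_{i'}\rangle/(2H)$ has variance $\kappa^2/(2H)$. It is uncorrelated with the other players' observations. It is also uncorrelated with all match observations, because different rounds use orthogonal characters. The projection of the nominal error on $y$ is therefore $H(1-z)y$, whose variance is $\kappa^2H(1-z)^2/2$.

The attack adds expected loss at least $p(\|u\|^2+\|u'\|^2)/H\ge pz^2/2$. Minimizing the sum over $z$, we find that the match costs at least
$$\frac12\Big(\frac1p+\frac1{\kappa^2H}\Big)^{-1},$$
which tends to $p/2$ as $\kappa\to\infty$. Round $j$ has $2^{k-j}$ matches, so in the limit each round costs $\frac14$. Some outcome of the coins has risk at least the average loss. Letting $\sigma\to0$ and then $\kappa\to\infty$ gives a ratio of at least $k/4$. ■
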